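\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\MST}{\mathsf{MST}}
\newcommand{\code}{\mathsf{code}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title[Smaller neural networks for bottleneck paths]{Smaller neural networks for bottleneck paths and spanning trees: subdividing the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How many neurons does a $\relu$ network need to compute, from the real edge weights of an undirected graph on $n$ vertices, the weight of a minimum spanning tree or all bottleneck distances? The best known constructions have $O(n^3)$ neurons. We show that $O(n^2\log^5 n)$ neurons and connections suffice, in polylogarithmic depth. On the complete graph this is optimal up to the logarithmic factors. For the minimum spanning tree weight of a planar graph we obtain nearly linear size.

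The networks are exact on all real inputs and have small integer weights. They work with subdivisions of a line into intervals, each labelled by a partition of the vertices. The main step is a continuous way to move the labels from one subdivision to another.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{$\relu$ network} is a directed acyclic graph in which every hidden node, or \emph{neuron}, applies $\relu(z)=\max\{0,z\}$ to an affine combination of its predecessors. The outputs are affine combinations of inputs and neurons. The \emph{size} is the number of neurons, and the \emph{depth} is the length of a longest path. Such networks represent precisely the continuous piecewise linear functions~\cite{ABMM}. These include the optimal value of a linear optimization problem over a finite set, as a function of the weights. The minimum size needed for such a function tells us how large an architecture must be before any training method could make it solve the problem exactly.

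We consider two basic problems of this kind. Let $G=(V,E)$ be a connected simple graph with $n\geq2$ vertices. For $x\in\R^E$ and distinct $u,v\in V$, define
\[
\MST_G(x)=\min_{T}\ \sum_{e\in T}x_e
\qquad\text{and}\qquad
D_{uv}(x)=\min_{P}\ \max_{e\in P}x_e ,
\]
where $T$ ranges over spanning trees and $P$ over paths from $u$ to $v$. Computing all $D_{uv}$ is the \emph{bottleneck} version of the all-pairs shortest path problem. The matrix $D$ is also the output of single-linkage clustering: $D_{uv}$ is the height at which $u$ and $v$ enter the same cluster~\cite{CM}. It appears in training objectives for image segmentation as well~\cite{TBHDS}.

Ordinary algorithms solve both problems in time $O(n^2)$. They compare edges, keep some and discard the others. These choices jump when two weights cross, whereas every value inside a $\relu$ network varies continuously.

The known networks avoid such choices by eliminating vertices one at a time, at a quadratic cost per vertex. For $D$, the Floyd--Warshall recursion gives size $O(n^3)$. Fomin, Grigoriev, and Koshevoy~\cite{FGK} computed the spanning tree polynomial with $O(n^3)$ additions, multiplications and divisions. Hertrich and Sering~\cite{HS} turned this into a $\relu$ network for $\MST_G$ of size $O(n^3)$ and depth $O(n\log n)$. Hertrich, Kober, and Loho~\cite{HKL} extended the method to regular matroids, with a bound that is cubic in the number of elements. The recent paper~\cite{regular} records $O(n^3)$ as the best known bound for $\MST_G$, notes that it exceeds $O(|V||E|)$ on sparse graphs, and identifies it as the apparent obstacle to smaller networks for regular matroids. So the question is whether continuity really costs a factor of $n$.

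\subsection{Our contribution}
It does not.

\begin{theorem}\label{thm:main}
For every connected simple graph $G$ on $n\geq 2$ vertices, there is a $\relu$ network with $O(n^2\log^5n)$ neurons and connections, and depth $O(\log^5 n)$, that outputs $\MST_G(x)$ and all $D_{uv}(x)$ for every $x\in\R^E$.
\end{theorem}

The size improves by a factor of almost $n$, and it is within logarithmic factors of $|V||E|$ or smaller for every graph. A standard dimension argument shows that the exponent $2$ is the right one.

\begin{prop}\label{prop:lower}
Let $G=K_n$ with $n\geq3$. Every $\relu$ network that computes $\MST_G$, or all $D_{uv}$, has at least $\binom n2-1$ neurons.
\end{prop}

The method also gives a nearly optimal bound for planar graphs, such as the pixel grids used in segmentation.

\begin{theorem}\label{thm:planar}
If $G$ is planar, then $\MST_G$ is computed by a $\relu$ network with $O(n\log^7n)$ neurons and connections, and depth $O(\log^5n)$.
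\end{theorem}

Our networks have no biases, and their weights are integers of absolute value at most two. If connections may only join consecutive layers, the size bounds grow by a factor of the depth, which is polylogarithmic.

The idea is to replace a spanning forest by an object that depends continuously on $x$. As a threshold $t$ grows, the edges of weight at most $t$ induce coarser and coarser partitions of the vertices. A set of $q$ vertices sees at most $q$ different partitions, however many edges there are. We store the binary code of each partition, multiplied by the length of the interval of thresholds on which it occurs. We show that two such summaries can be merged with about $q^2$ neurons. The theorems then follow by divide and conquer.

Several ingredients are classical. Integrating a set function over thresholds is the formula for its Lov\'asz extension~\cite{Lov}. The recursion over blocks of the adjacency matrix follows the sparsification method of Eppstein, Galil, Italiano, and Nissenzweig~\cite{EGIN}, whose summaries are spanning forests. Moving data by one binary digit of its displacement at a time, and reading tables by sorting, are techniques from parallel computing~\cite{NS}. Simulating Boolean gates by minima and maxima is folklore. What we add is the continuous summary and the way to merge it (Claims~\ref{claim:move} and~\ref{claim:join}).

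Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:geometry} describes their polyhedral meaning.

\subsection{Other models and other path problems}
Circuits with only $\min$ and $+$ gates need exponentially many gates for $\MST_{K_n}$, as shown by Jukna and Seiwert~\cite{JS}. Hertrich and Stargalla~\cite{HSt} proved related bounds when multiplication by positive constants is allowed. With subtraction, some matroids still require exponentially large networks~\cite{BHKL}. General connections between efficient optimization and differences of linear programs are studied in~\cite{virtual}. Our concern is the precise exponent for specific problems. For shortest paths with additive lengths, networks can be built by repeated min-plus squaring; see, e.g.,~\cite{KBKCS}. We do not improve on their roughly cubic size.

\section{Direct proofs}\label{sec:proofs}

\subsection{Circuits and thresholds}

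By a \emph{circuit} we mean a circuit over $\R$ with the constant $0$ and gates $\min,\max,+,-$ of fan-in two. A circuit becomes a $\relu$ network with only a constant factor loss in size and depth. Indeed, store each value $a$ as the pair $\relu(a),\relu(-a)$, and use
\[
\max\{a,b\}=b+\relu(a-b),\qquad \min\{a,b\}=a-\relu(a-b).
\]
Every resulting neuron has at most four incoming connections, with integer weights of absolute value at most two. So it suffices to construct circuits. We use the theorem of Ajtai, Koml\'os, and Szemer\'edi~\cite{AKS} that $q$ items can be sorted by a fixed network of $O(q\log q)$ comparators of depth $O(\log q)$.

Throughout, let
\[
L=\lceil\log_2 n\rceil,\qquad \alpha=\min_e x_e,\qquad \beta=\max_e x_e,\qquad I=[\alpha,\beta).
\]
Vertices are named by binary strings of length $O(L)$, and $|A|$ denotes the length of an interval $A$. Let $E_t=\{e:x_e\leq t\}$, and let $c(t)$ be the number of components of $(V,E_t)$. The tree found by Kruskal's algorithm has exactly $c(t)-1$ edges of weight greater than $t$. Also, $D_{uv}>t$ exactly when $E_t$ does not connect $u$ and $v$. Hence
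\begin{align}
\MST_G(x)&=(n-1)\alpha+\int_I\big(c(t)-1\big)\,dt,\label{eq:mst}\\
D_{uv}(x)&=\alpha+\big|\{t\in I: E_t\text{ does not connect }u\text{ and }v\}\big|.\label{eq:dist}
\end{align}

We evaluate these integrals piece by piece, using the following observation on each piece.

\begin{claim}\label{claim:scale}
Let $f:\{0,1\}^a\to\{0,1\}^b$ have a Boolean circuit with fan-in two. Then a circuit of the same size and depth maps $(\ell,\ell z)$ to $\ell f(z)$, for all real $\ell\geq0$ and all $z\in\{0,1\}^a$.
\end{claim}

\begin{proof}
Replace AND by $\min$, OR by $\max$, NOT by subtraction from $\ell$, and the constant $1$ by $\ell$.
\end{proof}

\subsection{Moving data between subdivisions}

A \emph{staircase with $q$ cells} is a nondecreasing, right-continuous function $\rho:I\to\{0,\dots,q-1\}$. Its \emph{cells} are the level sets
\[
\{\rho=k\}=[b_k,b_{k+1}),\qquad \alpha=b_0\leq b_1\leq\dots\leq b_q=\beta .
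\]
Cells may be empty. We call $b_1,\dots,b_{q-1}$ the \emph{breakpoints}, so $\rho(t)$ counts the breakpoints that are at most $t$. We may always append further breakpoints equal to $\beta$. A circuit stores a staircase as the list $b_0,\dots,b_q$.

The sum of two staircases is a staircase, whose breakpoints are obtained by sorting the two lists of breakpoints together. Because both summands are nondecreasing,
\begin{equation}\label{eq:sum}
\text{$\rho$ and $\sigma$ are both constant on every cell of $\rho+\sigma$.}
\end{equation}
For a step function $\varphi:I\to\{0,1\}^w$, define the \emph{table}
\[
T(\rho,\varphi)=\Big(\int_{\{\rho=k\}}\varphi(t)\,dt\Big)_{k=0}^{q-1}\in\R^{q\times w}.
\]

\begin{claim}\label{claim:move}
For $q\geq2$ and $w\geq1$, there is a circuit of size $O\big(q(w+\log q)\log q\big)$ and depth $O(\log q)$ with the following property. Whenever $\rho,\sigma$ are staircases with $q$ cells and $\varphi:I\to\{0,1\}^w$ is constant on each cell of $\rho$, it maps $\rho$, $\sigma$ and $T(\rho,\varphi)$ to $T(\sigma,\varphi)$.
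\end{claim}

\begin{proof}
Let $h=\lceil\log_2q\rceil$. For $0\leq j\leq h$, put $\rho_j=2^j\lfloor\rho/2^j\rfloor$ and $\sigma_j=2^j\lfloor\sigma/2^j\rfloor$. The breakpoints of $\rho_j$ are every $2^j$-th breakpoint of $\rho$, each repeated $2^j$ times, and similarly for $\sigma_j$. Note that $\rho_h=\sigma_h=0$. We pass through the following $2h+1$ staircases:
\[
\rho=\rho+\sigma_h,\ \ \rho+\sigma_{h-1},\ \ \dots,\ \ \rho+\sigma_0=\rho_0+\sigma,\ \ \rho_1+\sigma,\ \ \dots,\ \ \rho_h+\sigma=\sigma .
\]
Pad each to $2q$ cells. Their breakpoints are found by $O(h)$ sorting networks working in parallel, with $O(q\log^2q)$ gates in total.

Let $\kappa,\kappa'$ be consecutive staircases in this sequence, let $A$ be a cell of $\kappa$, and let $B$ be a cell of $\kappa'$. We show that every coordinate $\varphi_i$ satisfies
\begin{equation}\label{eq:piece}
\int_{A\cap B}\varphi_i=\min\Big\{\int_A\varphi_i,\ |A\cap B|\Big\}.
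\end{equation}
In the first $h$ steps, $\kappa=\rho+\sigma_{j+1}$ for some $j$. By~\eqref{eq:sum}, $\rho$ is constant on $A$, and hence so is $\varphi_i$. If the constant is $0$, both sides of~\eqref{eq:piece} vanish. If it is $1$, both equal $|A\cap B|$.

In the last $h$ steps, $\kappa=\rho_j+\sigma$ and $\kappa'=\rho_{j+1}+\sigma$. By~\eqref{eq:sum}, $\rho_j$ and $\sigma$ are constant on $A$. Since $\rho_{j+1}$ is a function of $\rho_j$, the staircase $\kappa'$ is constant on $A$ too. So $A\cap B$ is either empty or all of $A$. In both cases~\eqref{eq:piece} follows from $0\leq\int_A\varphi_i\leq|A|$.

At each step, $\kappa'-\kappa$ takes values in $\{0,\delta\}$, where $\delta=2^j$ in the first half and $\delta=-2^j$ in the second. In particular, $\delta$ does not depend on the input. Write $A_k=\{\kappa=k\}$ and $B_k=\{\kappa'=k\}$, with $A_k$ empty for indices out of range. Then $B_k\subseteq A_k\cup A_{k-\delta}$, and~\eqref{eq:piece} gives
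\[
\int_{B_k}\varphi_i=\min\Big\{\int_{A_k}\varphi_i,\ |A_k\cap B_k|\Big\}
+\min\Big\{\int_{A_{k-\delta}}\varphi_i,\ |A_{k-\delta}\cap B_k|\Big\}.
\]
The lengths are computed from the breakpoints by
\[
\big|[a,a')\cap[b,b')\big|=\max\big\{0,\ \min\{a',b'\}-\max\{a,b\}\big\}.
\]
Thus $T(\kappa',\varphi)$ is obtained from $T(\kappa,\varphi)$ with $O(qw)$ gates in constant depth. There are $2h$ steps.
\end{proof}

\subsection{Joining two chains of partitions}

We first record a Boolean circuit for connected components. It implements the well-known hooking method of Hirschberg, Chandra, and Sarwate~\cite{HCS}.

Let $q=O(n)$. A \emph{lookup} receives $O(q)$ records of the form (key, value), some possibly marked invalid, and $O(q)$ query keys. All strings have length $O(L)$. For each query it returns the smallest value in a valid record with that key, or reports that there is none.

A lookup has a Boolean circuit of size $O(qL^2)$ and depth $O(L^2)$. Give the invalid records a reserved key, and give the queries the value $\infty$. Sort all items by key and then by value. For $j=0,1,\dots,O(\log q)$, let every item copy the current value of the item $2^j$ places before it, if their keys agree. Now each item holds the first value in its run of equal keys. Finally, sort the items back to their original positions.

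\begin{claim}\label{claim:components}
Fix a set $U$ of at most $q$ vertices. There is a Boolean circuit of size $O(qL^4)$ and depth $O(L^4)$ that receives a list of $2q$ edges on $U$, loops allowed, and labels the vertices so that two labels agree exactly when the vertices are connected.
\end{claim}

\begin{proof}
We maintain a partition of $U$ into connected classes, each labelled by one of its vertices. We start with singletons. In a round, every class $a$ with a neighboring class points to the neighboring class $p(a)$ of smallest label. The other classes point to themselves. This takes a constant number of lookups.

On a directed cycle of pointers that is not a loop, we have $p(p(a))\leq a$, because $a$ is a neighbor of $p(a)$. As $p\circ p$ permutes the cycle, equality holds everywhere on it. So the cycle has length two. Redirect its smaller member to itself. The pointers now form rooted trees. After $\lceil\log_2q\rceil$ repetitions of $p\leftarrow p\circ p$, each a single lookup, every class points to its root. Relabel the vertices by these roots.

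In each component that has more than one class, a round at least halves the number of classes. So $\lceil\log_2q\rceil$ rounds suffice, with $O(L^2)$ lookups in total.
\end{proof}

A \emph{chain} on a vertex set $S$ is a right-continuous step function $\pi$ from $I$ to the partitions of $S$, such that $\pi(t)$ only gets coarser as $t$ grows. Its \emph{rank}
\[
\rho_\pi(t)=|S|-\#\{\text{blocks of }\pi(t)\}
\]
is a staircase with $\max\{|S|,1\}$ cells. A proper coarsening has fewer blocks, so $\pi$ is constant on each cell of $\rho_\pi$. Let $\code(\pi)(t)$ be the binary string that lists, for each $v\in S$, the smallest vertex in the block of $v$. The \emph{summary} of $\pi$ is the pair
\[
\big(\rho_\pi,\ T(\rho_\pi,\code(\pi))\big).
\]
For chains $\pi_1,\pi_2$ on $S_1,S_2$, their \emph{join} $\pi_1\vee\pi_2$ is the chain on $S_1\cup S_2$ whose value at $t$ is the equivalence relation generated by $\pi_1(t)$ and $\pi_2(t)$.

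\begin{claim}\label{claim:join}
Fix vertex sets $S_1,S_2$ and $S\subseteq U=S_1\cup S_2$, and let $q=\max\{|U|,2\}$. There is a circuit of size $O(q^2L^4)$ and depth $O(L^4)$ that receives the summaries of any chains $\pi_1,\pi_2$ on $S_1,S_2$ and outputs
\begin{enumerate}
\item the summary of the restriction $\pi$ of $\pi_1\vee\pi_2$ to $S$, and
\item the integral $\int_I\gamma$, where $\gamma(t)$ counts the blocks of $(\pi_1\vee\pi_2)(t)$ that are disjoint from $S$.
\end{enumerate}
\end{claim}

\begin{proof}
\emph{Refining.} Compute the staircase $\kappa=\rho_{\pi_1}+\rho_{\pi_2}$ by sorting. It has at most $2q$ cells. Let $\ell_k$ be the length of cell $k$. Apply Claim~\ref{claim:move} twice, with $w=O(qL)$, to obtain $T(\kappa,\code(\pi_1))$ and $T(\kappa,\code(\pi_2))$. By~\eqref{eq:sum}, both chains are constant on each cell of $\kappa$. So row $k$ of the two tables is $\ell_kz_k$, where the binary string $z_k$ consists of the two codes on that cell. For an empty cell, $z_k$ may be chosen arbitrarily.

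\emph{Working on one cell.} Consider the following Boolean computation on $z_k$. Form the edges that join each $v\in S_i$ to the smallest vertex in its block of $\pi_i$, for $i=1,2$. Claim~\ref{claim:components} labels the blocks of the join. Two lookups, with these labels as keys, tell each $v\in U$ the smallest vertex of its block, and the smallest vertex of $S$ in its block if there is one. From this we output:
\begin{itemize}
\item the code of $\pi$;
\item for each $v\in U$, a bit indicating that $v$ is the smallest vertex of a block disjoint from $S$;
\item for $r=1,\dots,|S|-1$, a bit indicating that $\rho_\pi\geq r$.
\end{itemize}
The last bits are obtained by sorting in decreasing order the bits, one per $v\in S$, that indicate that $v$ is not the smallest vertex of its block of $\pi$. The whole Boolean circuit has size $O(qL^4)$ and depth $O(L^4)$. Using Claim~\ref{claim:scale}, we compute $\ell_k$ times each of its outputs, for all $k$ in parallel.

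\emph{Coarsening.} The outputs of the first kind form $T(\kappa,\code(\pi))$. The sum of all outputs of the second kind is $\int_I\gamma$. For fixed $r$, the outputs of the third kind sum to $|\{\rho_\pi\geq r\}|$. Subtracting this from $\beta$ gives the $r$-th breakpoint of $\rho_\pi$. Since $\code(\pi)$ is constant on the cells of $\kappa$, Claim~\ref{claim:move} now turns $T(\kappa,\code(\pi))$ into $T(\rho_\pi,\code(\pi))$.

The three uses of Claim~\ref{claim:move} take $O(q^2L^2)$ gates, and the sums take $O(q^2)$ gates, all in depth $O(L)$. The work on the cells takes $O(q^2L^4)$ gates in depth $O(L^4)$.
\end{proof}

The recursion will start from single edges. For $e=uv$, consider the chain on $\{u,v\}$ that separates the two vertices exactly when $t<x_e$. Its staircase is $(\alpha,x_e,\beta)$, and its two codes are fixed strings. So each table entry is a fixed one of $0$, $x_e-\alpha$ and $\beta-x_e$, and the summary takes $O(L)$ gates. The same bound holds for the chain of singletons on a set of at most two vertices.

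\subsection{The nearly quadratic bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First compute $\alpha$ and $\beta$ by balanced trees. Let $N=2^L<2n$, and identify $V$ with $\{0,\dots,n-1\}$. At level $j=0,\dots,L$, divide $\{0,\dots,N-1\}^2$ into $4^j$ aligned squares of side $N/2^j$. For a square $Q=A\times B$, define
\[
U_Q=(A\cup B)\cap V,\qquad F_Q=\{uv\in E: u<v,\ u\in A,\ v\in B\}.
\]
Let $\pi_Q(t)$ be the partition of $U_Q$ into the components of $(U_Q,F_Q\cap E_t)$.

A square at level $L$ has at most two vertices and one edge, so we have its summary. For any other square, $U_Q$ and $F_Q$ are the unions of the corresponding sets of its four children. Hence $\pi_Q$ is the join of their four chains. Three applications of Claim~\ref{claim:join}, with $S=U$, give its summary. Since $|U_Q|\leq 2N/2^j$, level $j$ costs
\[
4^j\cdot O\big((N/2^j)^2L^4\big)=O(n^2L^4)
\]
gates and has depth $O(L^4)$.

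At level $0$ we obtain the summary of the chain $\pi$ of components of $(V,E_t)$. Let $b_1,\dots,b_{n-1}$ be the breakpoints of its rank. Exactly $c(t)-1$ of them exceed $t$, so~\eqref{eq:mst} becomes
\[
\MST_G(x)=b_1+\dots+b_{n-1}.
\]

To obtain $D$, we go back down through the same squares. For each $Q$ we compute the summary of the restriction of $\pi$ to $U_Q$. It is obtained from the one for the parent square by Claim~\ref{claim:join}, with $S_2=\emptyset$ and $S=U_Q$. Again each level costs $O(n^2L^4)$ gates in depth $O(L^4)$. For the square $\{u\}\times\{v\}$ with distinct $u,v\in V$, the restricted chain has a single breakpoint. By~\eqref{eq:dist}, this breakpoint is $D_{uv}(x)$.

Both passes have $O(L)$ levels, which gives size $O(n^2L^5)$ and depth $O(L^5)$.
\end{proof}

\begin{remark}
No step assumes that the weights are distinct, positive or bounded. Ties only create empty cells, and all three of Claims~\ref{claim:scale}, \ref{claim:move} and~\ref{claim:join} allow these.
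\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The connections from the inputs into a neuron define a linear form on $\R^E$. Let $y$ lie in the common kernel of these forms. By induction along the network, every neuron is constant on the line $\R y$. So each output $f$ is affine on this line, and $f(y)+f(-y)=2f(0)=0$. We show that all coordinates of $y$ are equal. Then the kernel has dimension at most one, and the bound follows.

For $f=\MST_G$, the identity says that all spanning trees have the same weight under $y$. For any two edges of a triangle, there are two spanning trees that differ by exchanging just these edges. So $y$ is constant on every triangle.

For the functions $D_{uv}$, we have $D_{uv}(y)\leq y_{uv}$ and $D_{uv}(-y)\leq-y_{uv}$. The identity forces equality in both. Hence, in every triangle, both the largest and the smallest value of $y$ occur at least twice. Again $y$ is constant on every triangle.

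In $K_n$ any two adjacent edges lie in a triangle, so $y$ is constant.
\end{proof}

\subsection{Planar graphs}

For planar graphs we keep only boundary vertices in the summaries. We use the separator theorem of Lipton and Tarjan~\cite{LT}: the vertices of a planar graph on $k$ vertices can be partitioned into $A,B,C$ with $|A|,|B|\leq2k/3$ and $|C|\leq\sqrt{8k}$, so that no edge joins $A$ to $B$.

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Assume $n\geq3$. By~\eqref{eq:mst}, it suffices to compute $\int_Ic$. Replace every vertex of degree $d>3$ by a path on $d$ vertices, which receive the incident edges in their cyclic order. Give the new edges weight $\alpha$. They belong to $E_t$ for all $t\in I$, so $c$ is unchanged on $I$. From now on, $G$ denotes this planar graph, which has $O(n)$ edges and maximum degree at most three.

\emph{Splitting the edges.} We split $E$ recursively along a binary tree whose leaves are single edges. A node $\nu$ has an edge set $E_\nu$ with set of endpoints $V_\nu$. If $k=|V_\nu|\geq1152$, apply the separator theorem to $(V_\nu,E_\nu)$. Give the edges meeting $A$ to one child and the remaining edges to the other. Each child has at most $2k/3+\sqrt{8k}\leq3k/4$ vertices, and in particular both are nonempty. If $k<1152$, split into two nonempty sets arbitrarily. The tree has $H=O(L)$ levels. The set $C_\nu$ of vertices shared by the two children satisfies $|C_\nu|^2=O(|E_\nu|)$.

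\emph{The circuit.} For a leaf, let $S_\nu=V_\nu$. For an inner node, let $S_\nu$ consist of the vertices of $V_\nu$ that meet an edge outside $E_\nu$. Let $\pi_\nu(t)$ be the partition of $S_\nu$ induced by the components of $(V_\nu,E_\nu\cap E_t)$, and let $c_\nu(t)$ count the components disjoint from $S_\nu$. Then $c_\nu=0$ at the leaves and $c_\nu=c$ at the root.

Let $\nu$ have children $\nu_1,\nu_2$. We have $C_\nu\subseteq S_{\nu_1}\cap S_{\nu_2}$ and $S_\nu\subseteq U:=S_{\nu_1}\cup S_{\nu_2}$. A path can pass from $E_{\nu_1}$ to $E_{\nu_2}$ only at a vertex of $C_\nu$. Therefore the components at $\nu$ that meet $U$ correspond to the blocks of $\pi_{\nu_1}\vee\pi_{\nu_2}$. The other components are exactly those counted by $c_{\nu_1}$ and $c_{\nu_2}$. It follows that $\pi_\nu$ is the restriction of the join to $S_\nu$, and that
\[
c_\nu=c_{\nu_1}+c_{\nu_2}+\gamma_\nu,
\]
with $\gamma_\nu$ as in Claim~\ref{claim:join}. Applying that claim at every inner node and summing the integrals of the $\gamma_\nu$ gives $\int_Ic$. The depth is $O(L^5)$, and the size is $O\big(L^4\sum_\nu(|S_\nu|+1)^2\big)$.

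\emph{The size.} Let $\nu$ be an inner node. Every vertex of $S_\nu$ meets an edge inside $E_\nu$ and an edge outside. It belongs to $C_\mu$ for the proper ancestor $\mu$ of $\nu$ at which these two edges are separated. By Cauchy--Schwarz,
\[
|S_\nu|^2\leq H\sum_{\mu\text{ above }\nu}|C_\mu\cap V_\nu|^2 .
\]
The edge sets on one level are disjoint, so a vertex belongs to at most three sets $V_\nu$ on that level. For each $\mu$, this gives $\sum_\nu|C_\mu\cap V_\nu|^2\leq3H|C_\mu|^2$. Also, $\sum_\mu|C_\mu|^2=O(Hn)$. There are $O(n)$ nodes, so altogether
\[
\sum_\nu(|S_\nu|+1)^2=O(n+H^3n)=O(nL^3).\qedhere
\]
\end{proof}

\section{The geometric picture}\label{sec:geometry}

\subsection{Summaries as coordinates}

For a partition $\tau$ of $V$, let $s(\tau)$ be the $0/1$ vector that indicates the pairs of vertices in different blocks. Let $\ell_r$ be the length of the interval on which the partition into components has rank $r$, and let $\tau_r$ be that partition when $\ell_r>0$. Then~\eqref{eq:dist} reads
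\[
D(x)=\alpha\mathbf 1+\sum_{r:\ \ell_r>0}\ell_r\,s(\tau_r).
\]
The possible vectors $D(x)$ are ultrametrics. They form a polyhedral complex of dimension at most $n-1$ inside a space of dimension $\binom n2$. Modulo the line $\R\mathbf 1$, the space of ultrametrics is subdivided into simplicial cones, one for each flag of partitions; see Ardila and Klivans~\cite{AK}. The lengths $\ell_r$ with $r<n-1$ are the coefficients of $D(x)-\alpha\mathbf 1$ in the vectors $s(\tau_r)$, and the codes name these vectors.

This explains why the summary is continuous although the optimal tree is not. When two merges swap their order, the partition between them is replaced by another one. At that moment its coefficient is zero, so the scaled code does not jump. The low dimension of the complex explains the saving: a block with about $q^2$ edges passes only $q$ scaled codes to its parent.

\subsection{The spanning tree polytope}

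Let $P_G$ be the convex hull of the incidence vectors of the spanning trees of $G$. Its support function is $x\mapsto-\MST_G(-x)$. The classical linear program of Martin~\cite{Mar} describes $P_{K_n}$ as a projection of a polytope with $O(n^3)$ facets.

Hertrich and Loho~\cite[Theorem~4.1]{HL} proved that a network of size $s$ for the support function of a polytope $P$ yields polytopes $Q,R$ with Minkowski sum $P+Q=R$, each a projection of a polyhedron with $O(s)$ facets. Together with Theorem~\ref{thm:main}, this gives the following.

\begin{corollary}
There are polytopes $Q,R$ with $P_G+Q=R$, each of which is a projection of a polyhedron with $O(n^2\log^5n)$ facets.
\end{corollary}

So the minimum spanning tree weight is the difference of the values of two linear programs with nearly quadratically many inequalities.

\section{Conclusions}

On the complete graph, the minimum size of an exact $\relu$ network for the minimum spanning tree weight, and for all bottleneck distances, is $n^2$ up to logarithmic factors. This size is attained in polylogarithmic depth. The proof uses only two facts about connectivity: its states form short chains, and two states can be joined by a small Boolean circuit. Claim~\ref{claim:move} is independent of graphs and may help with other problems that have these two properties.

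Three questions remain. We do not know whether the logarithmic factors can be removed. We do not know whether $\MST_G$ has networks of size nearly linear in $|E|$ for all sparse graphs, for example for expanders. Finally, our method does not cover directed bottleneck paths or additive shortest paths. Directed reachability can change about $n^2$ times as the threshold grows, so its chains are too long. Whether these problems have exact networks of truly subcubic size is left open.

\end{document}
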